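# On the Best Histogram: $L_2$ Theory with Cells Chosen from the Data

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A sample $X_1,\dots,X_k$ is drawn independently from a density $f\in L_2$ on a closed interval $I$, bounded or not. Write $F(A)=\int_A f$, let $F_k(A)$ be the fraction of the sample in $A$, and let $|A|$ be the length of $A$. A *partition* $\Pi$ is a finite set of cut points interior to $I$. These divide $I$ into *cells*, each cut point belonging to the cell on its right. The histogram $H_\Pi$ has height $F_k(J)/|J|$ on the cell $J$, read as 0 if $J$ is unbounded. Histograms with infinitely many cells are covered too, since adjacent empty cells can be merged. The error is

$$\Delta^2(\Pi)=\int_I (H_\Pi-f)^2. \tag{1.1}$$

How small can this be made? The question has two readings:

$$\delta_k^2=\inf_\Pi E\,\Delta^2(\Pi),\qquad \Delta_k^2=\inf_\Pi \Delta^2(\Pi). \tag{1.2}$$

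The number $\delta_k^2$ refers to cells laid down before the sample is seen. This is the setting of the classical formulas for optimal cell widths. The random variable $\Delta_k^2$ is the error of the best histogram that can be drawn for the sample in hand. It is measurable because rational cut points suffice. In practice the cells are chosen after looking at the data, so the true limit on the accuracy of histograms is $\Delta_k^2$.

The first result needs no smoothness, boundedness or tail condition.

(1.3) **Theorem.** *There is an absolute constant $C$ such that, for every $I$, every density $f\in L_2$ on $I$, and every $k\ge1$,*

$$E\Delta_k^2\le\delta_k^2\le C\Big(E\Delta_k^2+\frac1k\int f^2\Big).$$

Thus if $k\delta_k^2\to\infty$, no way of choosing cells improves the rate of convergence, even when $f$ and the sample are both known.

The leading term is nevertheless different from the classical one. It comes from a variational problem for standard Brownian motion $W$. A *division* of $[0,T]$ is a sequence $0=t_0<\dots<t_m=T$, with $m$ arbitrary. Write $\tau_i=t_i-t_{i-1}$ and put

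$$c(T)=E\inf\sum_{i=1}^m\Big\{\frac{[W(t_i)-W(t_{i-1})]^2}{\tau_i}+\frac{\tau_i^3}{12}\Big\},\qquad \kappa=\lim_{T\to\infty}\frac{c(T)}T, \tag{1.4}$$

where the infimum is over divisions. The limit exists because $c$ is subadditive and locally bounded. Interchanging $E$ and $\inf$ would give the classical constant

$$\kappa_0=\tfrac14\,6^{2/3}=0.825\ldots.$$

The smoothness assumed is that of Theorem (1.7) of Freedman and Diaconis (1981):

(1.5) $f\in L_2$ is absolutely continuous on $I$, and $0<\gamma=\int f'^2<\infty$.

Let $\Lambda=\int|ff'|^{2/3}$. Under (1.5), $f$ is bounded and $\Lambda>0$. Hölder's inequality gives $\Lambda\le\gamma^{1/3}$.

(1.6) **Theorem.** *Assume* (1.5). *As $k\to\infty$,*

$$E\,|k^{2/3}\Delta_k^2-\kappa\Lambda|\to0,\qquad\text{while}\qquad k^{2/3}\delta_k^2\to\kappa_0\Lambda .$$

(1.7) **Theorem.** $31^{-2/3}\kappa_0<\kappa<0.326<4^{-2/3}\kappa_0$.

The best partition depends on $f$ and on the accidents of the sample. Even so, its performance can be matched without knowing $f$. Call a partition *admissible* if no observation lies in an unbounded cell, and each cut point is a multiple of $k^{-1/2}$ within distance 1 of some observation. There is at least one such partition, and there are only finitely many.

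(1.8) *Rule.* Compute the piecewise linear pilot estimate $\tilde f$ of Sect. 5. Take the admissible partition $\hat\Pi$ whose histogram is nearest to $\tilde f$ in $L_2$.

The rule uses only the sample and the interval $I$, and takes polynomially many arithmetic operations. It produces an ordinary histogram, in which the area of each block is exactly the fraction of the sample under it.

(1.9) **Theorem.** *Assume* (1.5). *Then $E\,|k^{2/3}\Delta^2(\hat\Pi)-\kappa\Lambda|\to0$, and*

$$\Delta^2(\hat\Pi)\big/\inf_\Pi\Delta^2(\Pi)\to1\quad\text{in probability.}$$

So under (1.5), Rule (1.8) is asymptotically optimal among all histograms. A statistician who knows $f$ and lays down the best cells in advance needs, in the limit, $(\kappa_0/\kappa)^{3/2}$ times as many observations to do as well. By (1.7), this factor is between 4 and 31. For the standard normal density, the coefficient of $k^{-2/3}$ is 0.430 with the best equal cells, 0.384 with the best unequal cells fixed in advance, and less than 0.152 with Rule (1.8).

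No closed form for $\kappa$ is obtained here. The limits in (1.6) and (1.9) are for each fixed $f$, and no uniformity in $f$ is claimed.

For equal cells, the optimal error $\kappa_0\gamma^{1/3}k^{-2/3}$ was computed by Scott (1979) and proved under (1.5) by Freedman and Diaconis (1981). Rudemo (1982) proposed choosing the width by cross-validation. Stone (1985) showed that for bounded densities, under mild conditions, this is asymptotically optimal among equal-width histograms. Kogure (1987) solved the problem for unequal cells fixed in advance. The limit $\kappa_0\Lambda$ in (1.6) is his formula, and a proof under (1.5) is included only for the comparison.

Many procedures choose unequal cells from the data. See Davies and Kovac (2004), Baraud and Birgé (2009), Rozenholc, Mildenberger and Gather (2010), Li et al. (2020), and Simensen, Christensen and Hjort (2025). The accuracy results in that literature give rates, or bounds in terms of the best fixed partition. As far as we know, neither the size of $\Delta_k^2$ nor its attainability has been determined before.

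The nearest precedent is the Grenander estimator of a decreasing density, which is a histogram with random cells; see Birgé (1989). Suppose $f$ is decreasing and twice continuously differentiable on $[0,1]$, with $f$ and $|f'|$ bounded away from 0. Theorem 1.1 of Kulikov and Lopuhaä (2005), with the moment computed by Groeneboom and Wellner (2001), gives an error of about $0.664\,\Lambda k^{-2/3}$. This already beats $\kappa_0$, but it requires monotonicity and is more than twice the optimum.

The source of the gain can be seen from the usual decomposition. For an interval $J$, put $f_J=F(J)/|J|$, which is 0 if $J$ is unbounded, and

$$s(J)=\int_J(f-f_J)^2=\min_a\int_J(f-a)^2 .$$

Since $f-f_J$ integrates to 0 on a bounded cell,

$$\Delta^2(\Pi)=\sum_J\frac{[F_k(J)-F(J)]^2}{|J|}+\sum_J s(J). \tag{1.10}$$

For a fixed cell, the sampling term has mean $f_J[1-F(J)]/k$. So each extra cut fixed in advance costs about $f/k$. But suppose a cell is cut where the graph of the empirical process meets its chord across that cell. Then the first sum in (1.10) does not change, and the second can only decrease. Such points are plentiful, and (1.4) measures the best use that can be made of this effect.

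Section 2 proves (1.3), and is independent of the rest. Section 3 treats the Brownian problem and proves (1.7). Section 4 proves (1.6), and Sect. 5 proves (1.9).

## 2. The General Inequality

In this section only $f\in L_2$ is assumed, and $C$ stands for various absolute constants. The plan is to build a good fixed partition from the distribution of a good random one. Put

$$v(J)=f_J\min\{1/k,\,F(J)\}.$$

(2.1) **Lemma.** *For any fixed partition, $\delta_k^2\le3\sum_J[v(J)+s(J)]$.*

*Proof.* By (1.10), a fixed cell $J$ contributes at most $f_J/k+s(J)$ to the expected error. Call this its cost. Call $J$ heavy if it is bounded and $F(J)\ge1/k$. A heavy cell costs $v(J)+s(J)$. For any other cell, $v(J)+s(J)=\int_Jf^2$.

Merge each maximal run of cells that are not heavy into one interval $S$. If $S$ is unbounded or $F(S)\ge1/k$, it costs at most $\int_Sf^2$. Otherwise $S\ne I$, so $S$ has a heavy neighbor $J$. If $f_S\le f_J$, keep $S$ as a cell, at cost at most $v(J)+\int_Sf^2$.

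If $f_S>f_J$, attach $S$ to $J$. Since $F(S)<F(J)$, a heavy cell with $r$ runs attached has average at most $(1+r)f_J$. Its bias term is at most $s(J)$ plus, for each attached run,

$$\int_S(f-f_J)^2\le\int_Sf^2.$$

A heavy cell borders at most two runs, so each $v(J)$ is used at most three times. □

(2.2) **Lemma.** *There is an absolute constant $\alpha\in(0,1)$ with the following property. Let $G\subset K$ be bounded intervals with $0<F(K)\le0.9$ and $F(G)\ge F(K)/10$. Then, with probability at least $\alpha$,*

$$[F_k(A)-F(A)]^2\ge\alpha|K|\,v(K)\quad\text{for all intervals }A\text{ with }G\subset A\subset K .$$

*Proof.* Let $N=kF_k(K)$ and $m=kF(K)$, so that $\operatorname{Var}N\ge m/10$. By the Berry–Esseen theorem, there is an absolute $m_0$ such that $P\{N\le m-30\sqrt m\}$ is bounded away from 0 for $m\ge m_0$.

Given $N$, the observations in $K$ are a sample from $F(\cdot)/F(K)$. The empirical distribution function of $N\ge1$ observations is uniformly within $N^{-1/2}$ of its mean with probability at least $1-2e^{-2}$ (Massart, 1990). When both events occur,

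$$kF_k(A)\le N\frac{F(A)}{F(K)}+2\sqrt N\le kF(A)-\sqrt m$$

for all the intervals $A$ in question. This also holds if $N=0\le m-30\sqrt m$. Hence $[F_k(A)-F(A)]^2\ge F(K)/k\ge|K|v(K)$.

If $m<m_0$, then $K$ is empty with probability $[1-F(K)]^k\ge e^{-3m_0}$. On that event, $[F_k(A)-F(A)]^2\ge F(K)^2/100\ge|K|v(K)/100$. □

For a compact interval $Q$, possibly a single point, let $3Q$ be the concentric closed interval three times as long. Say that $Q$ is *deep in* $J$ if $3Q$ lies in the interior of $J$. The next lemma is a standard Whitney chain argument.

(2.3) **Lemma.** *Let $\nu$ be a finite measure. If $s(Q)\le\nu(Q)$ for every $Q$ of positive length deep in the interval $J$, then $s(J)\le C\nu(J)$.*

*Proof.* First let $J$ be bounded, and rescale it to $(0,1)$. The points $\frac12(\frac34)^i$ and $1-\frac12(\frac34)^i$, $i\ge0$, cut $J$ into consecutive closed intervals $A_j$, $j\in\mathbb Z$, with $A_0=[\frac38,\frac12]$. Each $Q_j=A_j\cup A_{j+1}$ is deep in $J$. Let $m_j$ be the average of $f$ on $A_j$. Neighboring lengths have ratio between $\frac34$ and $\frac43$, so

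$$\max(|A_j|,|A_{j+1}|)\,(m_{j+1}-m_j)^2\le Cs(Q_j).$$

For $j\ge1$, telescoping gives

$$|A_j|^{1/2}|m_j-m_0|\le C\sum_{i=0}^{j-1}(3/4)^{(j-i)/2}s(Q_i)^{1/2},$$

and similarly for $j<0$. Convolution with a summable sequence is bounded on $\ell_2$. Therefore

$$s(J)\le\sum_j\big[s(A_j)+|A_j|(m_j-m_0)^2\big]\le C\sum_js(Q_j)\le C\nu(J).$$

If $J$ is unbounded, let bounded intervals $J'$ increase to $J$. Then $s(J')=\int_{J'}f^2-F(J')^2/|J'|\to s(J)$. □

*Proof of Theorem* (1.3). The first inequality is clear. For the second, take any partition depending measurably on the sample, with histogram $H$ and finite expected error. Put

$$\nu(A)=E\int_A(H-f)^2 .$$

The partition can be chosen to make $\nu(I)$ arbitrarily close to $E\Delta_k^2$. So it suffices to show that $\delta_k^2\le C[\nu(I)+k^{-1}\int f^2]$.

Count the finite endpoints of $I$ as cut points. Call a compact interval $Q\subset I$ *sure* if it contains a cut point with probability at least $1-\alpha/4$. If $Q$ has positive length and is not sure, then $H$ is constant on $Q$ with probability greater than $\alpha/4$. Hence

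$$s(Q)\le4\nu(Q)/\alpha. \tag{2.4}$$

*Step 1: the fixed partition.* Let $t_0=\inf I$. Given $t_{i-1}<\sup I$, consider the sure intervals $Q$ that are deep in $(t_{i-1},\sup I)$. Let $t_i$ be the infimum of the right endpoints of the corresponding intervals $3Q$. If there are no such $Q$, put $t_i=\sup I$ and stop. Let $J_i=(t_{i-1},t_i)$.

The random partition is finite. So the chance of a cut point in $(t_{i-1},t)$ tends to 0 as $t\downarrow t_{i-1}$, and therefore $t_i>t_{i-1}$. By Fatou's lemma, a limit of sure intervals is sure. Thus each bounded $J_i$ comes with a sure interval

$$Q_i=[t_i-2a_i,\;t_i-a_i],\qquad0\le3a_i\le|J_i| .$$

When $t_i=\sup I$, take $a_i=0$. The $Q_i$ are disjoint. If there were infinitely many, then with positive probability infinitely many would contain cut points. So the construction stops.

No sure interval is deep in $J_i$. By (2.3) and (2.4), $\sum_is(J_i)\le C\nu(I)$. Let $g$ equal $f_{J_i}$ on $J_i$, and put

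$$\mu(A)=\nu(A)+\int_A(f-g)^2,\qquad M(A)=\int_Ag .$$

Then $\mu(I)\le C\nu(I)$.

*Step 2: its sampling error.* Let $J=J_i$ be bounded, with $0<F(J)\le\frac12$. Let $J^-=J_{i-1}$, taken to be empty if $i=1$. Put $\eta=10^{-4}\alpha^2$. The claim is that

$$\mu(J^-\cup J)\ge\eta\,v(J). \tag{2.5}$$

Suppose not. Write $J=(t,t+\ell)$ and $\lambda=f_J$. Since $v(J)\le\lambda^2\ell$, we have $\mu(J^-\cup J)<\eta\lambda^2\ell$.

We will find a sure interval $Q^-$ to the left of $Q_i$ with the following properties. If $G$ is the open interval between $Q^-$ and $Q_i$, and $K=Q^-\cup G\cup Q_i$, then $K$ lies in the closure of $J^-\cup J$, covers at least two thirds of $J$, and satisfies

$$M(G)\ge\tfrac17M(K),\qquad\tfrac12\lambda|K|\le M(K)\le\tfrac56. \tag{2.6}$$

*Case (a): $|J^-|\ge\ell$ and $f_{J^-}\le\lambda/2$.* This includes the case of unbounded $J^-$. Take $Q^-=[t-\ell/6,\,t+\ell/6]$. If $H$ is constant on $Q^-$, then $\int_{Q^-}(H-g)^2\ge\lambda^2\ell/48$. This integral has mean at most $2\mu(Q^-)<2\eta\lambda^2\ell$. So $H$ is constant on $Q^-$ with probability at most $96\eta$, and $Q^-$ is sure. Also

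$$M(G)\ge\tfrac16F(J),\qquad\tfrac45\lambda|K|\le M(K)\le\tfrac{13}{12}F(J),$$

which gives (2.6).

*Case (b): otherwise.* Take $Q^-=Q_{i-1}$, or $Q^-=\{t\}$ if $i=1$. Then $G$ contains at least half of $K\cap J^-$ and at least half of $K\cap J$. So $M(G)\ge\frac12M(K)$. Next, either $g\ge\lambda/2$ a.e. on $K$, or $|J^-|<\ell$. In the latter case at least half of $K$ lies in $J$. Either way, $M(K)\ge\frac12\lambda|K|$. Finally, $M(K)\le\frac23F(J^-)+F(J)\le\frac56$. This gives (2.6).

In both cases, the Cauchy–Schwarz inequality shows that for $A\subset K$,

$$|F(A)-M(A)|\le(\eta\lambda^2\ell|K|)^{1/2}\le(3\eta/2)^{1/2}\lambda|K|\le0.03\,M(K).$$

With (2.6), this verifies the conditions of (2.2). It also gives $f_K\ge\lambda/4$ and $F(K)\ge F(J)/3$, so $v(K)\ge v(J)/12$.

With probability at least $\alpha/2$, the event in (2.2) occurs and there are cut points $y\in Q^-$ and $z\in Q_i$. Then $A=[y,z)$ satisfies $G\subset A\subset K$ and $\int_AH=F_k(A)$. Therefore

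$$\int_K(H-f)^2\ge\frac{[F_k(A)-F(A)]^2}{|K|}\ge\frac{\alpha\,v(J)}{12}.$$

So $\nu(K)\ge\alpha^2v(J)/24$, a contradiction. This proves (2.5).

*Step 3.* At most one cell $J$ has $F(J)>\frac12$. If it is bounded, then $v(J)\le2F(J)^2/(k|J|)\le2k^{-1}\int f^2$. Unbounded cells and cells of probability 0 have $v=0$. Summing (2.5) gives

$$\sum_iv(J_i)\le\frac{2\mu(I)}\eta+\frac2k\int f^2 .$$

Now apply (2.1) to the cells $J_i$. □

## 3. The Brownian Problem

For a function $w$ on $[0,T]$ with $w(0)=0$, a real number $b$, and a division $t$, put

$$\Phi(w,b;t)=\sum_i\Big\{\frac{[w(t_i)-w(t_{i-1})]^2}{\tau_i}+\frac{b^2\tau_i^3}{12}\Big\}.$$

Let $c(T;\sigma,b)=E\inf_t\Phi(\sigma W,b;t)$. If $\sigma b\ne0$, Brownian scaling gives $c(T;\sigma,b)=\sigma^2c(T|b/\sigma|^{2/3})$. If $\sigma b=0$, then $c(T;\sigma,b)\le\sigma^2$. In all cases,

$$c(T;\sigma,b)/T\to\kappa\,|\sigma^2b|^{2/3}\quad\text{as }T\to\infty. \tag{3.1}$$

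The constant $\kappa_0$ enters through the identity

$$\inf_{\tau>0}\Big(\frac a\tau+\frac{b^2\tau^2}{12}\Big)=\kappa_0|ab|^{2/3},\qquad a\ge0. \tag{3.2}$$

The next lemma removes very short intervals at small cost.

(3.3) **Lemma.** *Let $T\ge3$ and let $S\subset[0,T]$ be closed. Let $\ell_j$ be the lengths of the components of $[0,T]\setminus S$. There is a division with every $\tau_i\ge T^{-1/2}$, whose points other than $0$ and $T$ lie in $S\cap[1,T-1]$, such that for each $\varepsilon>0$,*

$$\sum\tau_i^3\le(1+\varepsilon)\sum\ell_j^3+C_\varepsilon .$$

*Here $C_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* Let $t_1$ be the least point of $S\cap[1,T-1]$, and let $t_{i+1}$ be the least point of $S\cap[t_i+T^{-1/2},T-1]$. When no such point exists, finish with $T$.

Each interval of this division contains an open interval free of $S$, possibly empty, and exceeds it in length by little. The excess is at most 2 for the first and last intervals. It is at most $T^{-1/2}$ for the others, of which there are at most $T^{3/2}$. By Minkowski's inequality,

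$$\Big(\sum\tau_i^3\Big)^{1/3}\le\Big(\sum\ell_j^3\Big)^{1/3}+17^{1/3}.\qquad\square$$

Call the intervals other than the first and last *inner*. For the division in (3.3),

$$\Phi(w,b;t)\le R(w)+\sum_{\text{inner}}\frac{[w(t_i)-w(t_{i-1})]^2}{\tau_i}+(1+\varepsilon)\frac{b^2}{12}\sum\ell_j^3+C_\varepsilon b^2, \tag{3.4}$$

where

$$R(w)=\sup_{1\le u\le T}\frac{w(u)^2}u+\sup_{1\le u\le T}\frac{[w(T)-w(T-u)]^2}u .$$

Doob's inequality on each range $2^j\le u\le2^{j+1}$ gives $ER(W)=O(\log T)$.

Both bounds in (1.7) come from smoothing $W$ with a two-sided exponential kernel. Kabluchko and Lifshits (2017) showed that this smoothing gives, in the long run, the least energy approximation to $W$ under a quadratic penalty. Inequality (3.8) below is a form of their result. For a related energy constant, defined by the taut string, see Lifshits and Setterqvist (2015).

Extend $W$ to a two-sided Brownian motion, fix $\beta>0$, and put

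$$U(u)=\frac12\int\operatorname{sgn}(u-y)e^{-\beta|u-y|}\,dW(y),\qquad V(u)=\frac\beta2\int e^{-\beta|u-y|}\,dW(y).$$

These are jointly stationary Gaussian processes with continuous versions. Differentiating the kernels gives

$$W(u)=U(u)-U(0)+\int_0^uV,\qquad V'=-\beta^2U. \tag{3.5}$$

Integrating products of the kernels gives

$$EV(0)^2=\frac\beta4,\qquad EU(0)U(u)=\frac{(1-\beta u)e^{-\beta u}}{4\beta}\quad(u\ge0). \tag{3.6}$$

*Proof of the upper bound in* (1.7). Apply (3.3) to the zero set of $U$ in $[0,T]$. Across an inner interval, (3.5) shows that the increment of $W$ is the integral of $V$. By the Cauchy–Schwarz inequality, the sum over inner intervals in (3.4) is at most $\int_0^TV^2$. This has mean $\beta T/4$.

Let $q(u)$ be the probability that $U$ has no zero in $[0,u]$. Now $\sum\ell_j^3$ is 6 times the integral of $z-y$ over the pairs $0<y<z<T$ with no zero in $[y,z]$. Hence

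$$E\sum\ell_j^3\le6T\int_0^\infty u\,q(u)\,du. \tag{3.7}$$

By (3.6), the correlation function of $U$ is at most $e^{-2\beta u}$, which is that of the process $e^{-2\beta u}W(e^{4\beta u})$. Slepian's (1962) inequality says that, for centered Gaussian processes with unit variance, raising the correlations cannot lower the probability of staying positive. With the arc sine law for the zeros of $W$, this gives

$$q(u)\le\frac2\pi\arcsin e^{-2\beta u}.$$

Put $A=(\log2)^2+\pi^2/12=1.3029\ldots$. Integration by parts leads to a classical integral:

$$\int_0^\infty u\arcsin e^{-u}\,du=\frac12\int_0^{\pi/2}(\log\sin\theta)^2\,d\theta=\frac{\pi A}4 .$$

So $\int_0^\infty uq(u)\,du\le A/(8\beta^2)$. Take expectations in (3.4) and use (3.7). Divide by $T$, let $T\to\infty$, and then let $\varepsilon\to0$. The result is

$$\kappa\le\frac\beta4+\frac A{16\beta^2}.$$

The choice $\beta=(A/2)^{1/3}$ gives $\kappa\le\frac38(A/2)^{1/3}=0.3250\ldots$, whereas $4^{-2/3}\kappa_0=0.3275\ldots$. □

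*Proof of the lower bound in* (1.7). Let $t$ be any random division of $[0,T]$ with $E\Phi(W,1;t)<\infty$. Let $G$ be the polygon that interpolates $W$ at the points of $t$. In this proof, write $\|Z\|^2=T^{-1}E\int_0^TZ^2$, and let $r>0$ be given by $r^2=T^{-1}E\sum\tau_i^3$. Then

$$T^{-1}E\Phi(W,1;t)=\|G'\|^2+r^2/12 .$$

By (3.5), the function $W-G-U$ is absolutely continuous with derivative $V-G'$. It equals $-U$ at $0$ and at $T$. Multiply its derivative by $V$ and integrate by parts:

$$\int_0^T(V^2+\beta^2U^2)+\big[UV\big]_0^T=\int_0^TVG'+\beta^2\int_0^TU(W-G).$$

The boundary term has mean 0 by stationarity. So (3.6) and the Cauchy–Schwarz inequality give $1\le\beta^{-1/2}\|G'\|+\beta^{1/2}\|W-G\|$. Since $\beta$ is arbitrary,

$$\|G'\|^2\,\|W-G\|^2\ge1/16. \tag{3.8}$$

It remains to bound $W-G$ in terms of $r$. For $\theta>0$, let

$$M(u)=\sup_y\{|W(y)-W(u)|-\theta|y-u|\}.$$

There are two directions and two signs, so $P\{2\theta M(u)>z\}\le4e^{-z}$. Therefore

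$$4\theta^2EM(u)^2\le\int_0^\infty2z\min(1,4e^{-z})\,dz=(\log4)^2+2\log4+2<6.7 .$$

For $t_{i-1}\le u\le t_i$, the value $G(u)$ is a weighted average of $W(t_{i-1})$ and $W(t_i)$. Hence

$$|W(u)-G(u)|\le M(u)+2\theta\,\frac{(u-t_{i-1})(t_i-u)}{\tau_i}.$$

The square of the last term has integral $2\theta^2\tau_i^3/15$. Thus

$$\|W-G\|\le\frac{\sqrt{6.7}}{2\theta}+\theta r\sqrt{2/15}.$$

Optimizing $\theta$ gives $\|W-G\|^2\le1.9\,r$. By (3.8) and (3.2),

$$T^{-1}E\Phi(W,1;t)\ge\frac1{30.4\,r}+\frac{r^2}{12}\ge30.4^{-2/3}\kappa_0 .$$

A nearly minimizing division can be chosen measurably from a countable dense family. So $c(T)/T$ obeys the same bound. □

## 4. The Limit Theorem

Let $x$ be an interior point of $I$ at which $f$ is differentiable. Put $\sigma^2=f(x)$ and $b=f'(x)$. Fix $T$, and identify the block $B=[x,x+Tk^{-1/3})$ with $[0,T)$ by the obvious change of scale. Let

$$w_k(u)=k^{2/3}(F_k-F)\big([x,x+uk^{-1/3})\big),\qquad0\le u\le T .$$

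A subinterval of $B$ corresponding to $[t_{i-1},t_i)$ has sampling term $k^{-1}[w_k(t_i)-w_k(t_{i-1})]^2/\tau_i$ in (1.10). If $\sigma>0$, then $w_k$ converges in law to $\sigma W$ in the uniform metric. To see this, condition on the number of observations in $B$, and use Donsker's theorem together with the central limit theorem for that number.

For the bias, suppose $B$ is cut into intervals $J_j$ of lengths $\ell_jk^{-1/3}$. Then

$$\Big|k\sum_js(J_j)-\frac{b^2}{12}\sum_j\ell_j^3\Big|\le e_k, \tag{4.1}$$

where $e_k\to0$ and $e_k$ does not depend on the cuts. Indeed, $[\sum s(J_j)]^{1/2}$ is a seminorm in $f$, bounded by the norm of $L_2(B)$. In that norm, $f$ is within $o(k^{-1/2})$ of its tangent line at $x$. For the tangent line, the left side of (4.1) is 0. Since $\sum\ell_j^3\le T^3$, (4.1) follows.

The lower bounds need no global smoothness.

(4.2) **Proposition.** *Let $f$ be any density in $L_2$. Let $\Lambda_*$ be the integral of $|ff'|^{2/3}$ over the set where $f$ is differentiable. Then*

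$$\liminf k^{2/3}E\Delta_k^2\ge\kappa\Lambda_*,\qquad\liminf k^{2/3}\delta_k^2\ge\kappa_0\Lambda_* .$$

*Proof.* Fix $T\ge3$ and $\varepsilon>0$. For each $x$, put

$$Z_k(x)=k\inf_\Pi\int_B(H_\Pi-f)^2$$

if $B=[x,x+Tk^{-1/3})\subset I$, and $Z_k(x)=0$ otherwise. Each point of $I$ lies in $B$ for a set of $x$'s of measure $Tk^{-1/3}$. So

$$k^{2/3}\Delta_k^2\ge\frac1T\int Z_k(x)\,dx. \tag{4.3}$$

Fix an interior point $x$ where $f$ is differentiable and positive, and take $k$ large. A partition $\Pi$ cuts $B$ into pieces $J_j$, and

$$\int_B(H_\Pi-f)^2=\sum_j\frac1{|J_j|}\Big[\int_{J_j}(H_\Pi-f)\Big]^2+\sum_js(J_j). \tag{4.4}$$

Apply (3.3) to the rescaled cut points. Each inner interval corresponds to a union $A$ of whole cells, so $\int_A(H_\Pi-f)=F_k(A)-F(A)$. By the Cauchy–Schwarz inequality, $k$ times the first sum in (4.4) is at least the sum over inner intervals in (3.4), with $w=w_k$.

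Let $\Psi(w)$ be the infimum of $\Phi(w,b;t)$ over the divisions with every $\tau_i\ge T^{-1/2}$. By (3.4) and (4.1),

$$(1+\varepsilon)[Z_k(x)+e_k]\ge\big[\Psi(w_k)-R(w_k)-C_\varepsilon b^2\big]^+ .$$

Because short intervals are excluded, $\Psi$ is continuous in the uniform metric. So is $R$. Weak convergence therefore gives

$$(1+\varepsilon)\liminf_kEZ_k(x)\ge c(T;\sigma,b)-\sigma^2ER(W)-C_\varepsilon b^2 .$$

By (3.1), the right side divided by $T$ tends to $\kappa|f(x)f'(x)|^{2/3}$. Take expectations in (4.3) and apply Fatou's lemma twice, first as $k\to\infty$ and then as $T\to\infty$. Letting $\varepsilon\to0$ proves the first assertion.

For the second, let $z_k(x)=k\inf_\Pi E\int_B(H_\Pi-f)^2$, again with the value 0 if $B\not\subset I$. Then (4.3) holds with $\delta_k^2$ and $z_k$. Every piece $J$ in (4.4), except the first and last, is a whole cell. Its sampling term has mean $f_J[1-F(J)]/k$. For large $k$, this is at least $\sigma^2/[(1+\varepsilon)k]$ for all $J\subset B$. By (4.1) and (3.2),

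$$(1+\varepsilon)[z_k(x)+e_k]\ge\inf\sum_j\Big(\sigma^2+\frac{b^2\ell_j^3}{12}\Big)-2\sigma^2\ge\kappa_0|\sigma^2b|^{2/3}T-2\sigma^2 .$$

Conclude as before. □

Let $D_k^2$ be the minimum of $\Delta^2(\Pi)$ over admissible partitions. Clearly $\Delta_k^2\le D_k^2$.

(4.5) **Proposition.** *Assume* (1.5). *Then*

$$E\,(k^{2/3}D_k^2-\kappa\Lambda)^+\to0,\qquad\limsup k^{2/3}\delta_k^2\le\kappa_0\Lambda .$$

*Proof.* Fix a positive integer $T$. Fix also a finite family $\mathcal T$ of divisions of $[0,T]$, including the division with one interval. Put $L=k^{-1/2}\lceil Tk^{1/6}\rceil$, and take $k$ so large that $L\le1$. For real $x$, let $x_k$ be $x$ rounded down to a multiple of $k^{-1/2}$, and let $B(x)=[x_k,x_k+L)$. Copy a division $t$ onto $B(x)$ by cutting at the points $x_k+k^{-1/2}\lceil t_ik^{1/6}\rceil$.

If $B(x)\subset I$, let $Y_k(x)$ be $k$ times the least error on $B(x)$ among the histograms obtained from $t\in\mathcal T$. Otherwise, treat $B(x)\cap I$ as one cell and let $Y_k(x)$ be $k$ times its error, or 0 if it has no interior.

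These blocks tile the line in $Lk^{1/2}$ ways. Given a tiling, divide each block in the best way and merge adjacent empty cells. Each remaining cut point is an endpoint of an occupied cell of length at most 1. So the partition is admissible. Averaging over the tilings gives $D_k^2\le(kL)^{-1}\int Y_k$, and hence

$$k^{2/3}D_k^2\le\frac1T\int Y_k(x)\,dx. \tag{4.6}$$

Let $x$ be an interior point where $f$ is differentiable. The rounding is $o(k^{-1/3})$. So the multivariate central limit theorem and the argument for (4.1) show that $Y_k(x)$ converges in law to

$$Y(x)=\min_{t\in\mathcal T}\Phi(\sigma W,b;t).$$

For two distinct such points the convergence is joint, and the limits are independent. This is because the normalized counts in disjoint blocks have covariance $O(k^{-1/3})$. Put $Y(x)=0$ off $I$.

Comparison with the undivided block, and the formula for the fourth central moment of the binomial, show that $EY_k(x)^2$ is bounded in $k$. Thus $EY_k(x)\to EY(x)$ for a.e. $x$. The same comparison, with $s(B)\le|B|^2\int_Bf'^2$, gives

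$$EY_k(x)\le\frac1L\int_{B(x)\cap I}(f+kL^3f'^2)+\chi_k(x)\sup f .$$

Here $\chi_k(x)$ is the indicator that $B(x)$ contains an endpoint of $I$, so $\int\chi_k\le2L$. The right side converges a.e. to $f+T^3f'^2$, and its integral converges to $1+T^3\gamma$. By the extended dominated convergence theorem, $\int EY_k\to\int EY$.

In fact,

$$E\Big|\int Y_k-\int EY\Big|\to0. \tag{4.7}$$

To see this, truncate at a level $N$. The variance of $\int_{-N}^N\min(Y_k,N)$ tends to 0, by asymptotic independence and bounded convergence. Its mean tends to $\int_{-N}^NE\min(Y,N)$. The rest of $\int Y_k$ is nonnegative, and the limit of its mean is small when $N$ is large. This proves (4.7).

Now let $\mathcal T$ increase to the family of all divisions with rational points. Then $T^{-1}\int EY$ decreases to

$$\int_I T^{-1}c\big(T;f(x)^{1/2},f'(x)\big)\,dx .$$

Division at the integers shows that this integrand is at most $f+f'^2/12$. By (3.1) and dominated convergence, the integral tends to $\kappa\Lambda$ as $T\to\infty$. With (4.6) and (4.7), this proves the first assertion.

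For the second, choose in each block the $t\in\mathcal T$ with the least *expected* error. Each tiling then gives nonrandom cells. If $I$ is unbounded, merge the cells in the far tails; this adds at most the integral of $f^2$ over those tails, which is arbitrarily small. The same averaging and domination apply, with $c(T;\sigma,b)$ replaced by

$$\inf_tE\Phi(\sigma W,b;t)=\inf_{m\ge1}\Big(m\sigma^2+\frac{b^2T^3}{12m^2}\Big).$$

This is at most $T(\sigma^2+b^2/12)$. By (3.2), its ratio to $T$ tends to $\kappa_0|\sigma^2b|^{2/3}$. □

*Proof of Theorem* (1.6). Under (1.5), $\Lambda_*=\Lambda$. The assertion about $\delta_k^2$ is immediate from (4.2) and (4.5). For $k^{2/3}\Delta_k^2-\kappa\Lambda$, the positive part tends to 0 in mean by (4.5). The lower limit of the mean is nonnegative by (4.2). So the negative part tends to 0 in mean as well. □

The same reasoning gives

$$E\,|k^{2/3}D_k^2-\kappa\Lambda|\to0. \tag{4.8}$$

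## 5. The Rule

In this section, $\|\cdot\|$ is the norm of $L_2(I)$ and $k\ge2$. The pilot is a standard projection estimate, tuned on held-out data. Passing from a good estimate to the nearest member of a given class is also a standard device. It is efficient here because, for each $f$ satisfying (1.5), the pilot has error of smaller order than every histogram.

Split the sample into the first $n_1=\lfloor k/2\rfloor$ observations and the last $n_2=k-n_1$. Let $h_0=|I|$ if $I$ is bounded, and $h_0=1$ otherwise. For $0\le j\le\lceil\log_2k\rceil$, tile $I$ by intervals of length $h_j=2^{-j}h_0$. On each tile, take an orthonormal basis of the polynomials of degree at most one. Let $\varphi$ run through all these basis functions, and put

$$g_j=\sum_\varphi\Big[\frac1{n_1}\sum_{i\le n_1}\varphi(X_i)\Big]\varphi .$$

The pilot $\tilde f$ is the first $g_j$ that minimizes

$$\|g_j\|^2-\frac2{n_2}\sum_{i>n_1}g_j(X_i). \tag{5.1}$$

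(5.2) **Lemma.** *Under* (1.5), $E\|\tilde f-f\|^2=o(k^{-2/3})$.

*Proof.* Since $\sum\varphi^2\le4/h_j$, the integrated variance of $g_j$ is at most $4/(n_1h_j)$. For the bias, approximate $f$ on each tile by its chord. Let $p_j$ be the step function equal to the average of $f'$ on each tile. The integrated squared bias is at most $h_j^2\|f'-p_j\|^2$. This is $o(h_j^2)$, because $p_j\to f'$ in $L_2$.

Given $a>0$, for large $k$ some $h_j$ lies between $ak^{-1/3}$ and $2ak^{-1/3}$. For that $j$, $k^{2/3}E\|g_j-f\|^2\le12/a+o(1)$. Since $a$ is arbitrary,

$$\min_jE\|g_j-f\|^2=o(k^{-2/3}).$$

Let $\xi_j$ be the average of $(g_j-f)/\|g_j-f\|$ over the second part of the sample, minus its conditional mean given the first part. Put $\xi_j=0$ if $g_j=f$. Then $E\xi_j^2\le\sup f/n_2$. So $\xi=\max_j|\xi_j|$ satisfies $E\xi^2=O(k^{-1}\log k)$.

Apart from a term free of $j$, the criterion (5.1) equals $\|g_j-f\|^2-2\xi_j\|g_j-f\|$. Therefore, for every $j$,

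$$\|\tilde f-f\|^2-\|g_j-f\|^2\le2\xi\,\big(\|\tilde f-f\|+\|g_j-f\|\big).$$

Thus $\|\tilde f-f\|\le\|g_j-f\|+2\xi$, and the lemma follows. □

*Proof of Theorem* (1.9). By the definition of $\hat\Pi$ and the triangle inequality,

$$\Delta_k\le\Delta(\hat\Pi)\le D_k+2\|\tilde f-f\| .$$

Multiply by $k^{1/3}$. By (1.6), (4.8) and (5.2), both outer terms converge to $(\kappa\Lambda)^{1/2}$ in mean square. So the middle term does too, which gives the first assertion. The second follows because $\kappa\Lambda>0$. □

*Notes.* (i) Any pilot satisfying the conclusion of (5.2) can be used in Rule (1.8).

(ii) The criterion $\|H_\Pi-\tilde f\|^2$ is a sum over cells. So $\hat\Pi$ is a shortest path through the allowed cut points, and can be found by dynamic programming as in Kanazawa (1988). There are at most $k(2k^{1/2}+1)$ allowed points, and $O(k^{1/2})$ if $I$ is bounded. The number of steps is quadratic in the number of points.

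(iii) If $I$ is bounded, the partitions built in (4.5) have $O(k^{1/3})$ cells for each fixed $T$ and $\mathcal T$. So in that case (1.9) remains true when the rule is limited to $m_k$ cells, provided $m_k/k^{1/3}\to\infty$.
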